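# Recirculation in Linear Chains: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Recirculation trains a circular autoencoder by sending its output around the network a second time. The main theorem of Baldi and Sadowski on this rule concerns the averaged, continuous-time learning equations of a linear chain of any length. It states that the weights converge to an optimum whenever the input has a positive second moment and the initial hidden weights are non-zero. Their argument distinguishes four sign patterns and leaves the boundedness of the weights unproved. Here we give a complete proof that needs no sign cases. It rests on one identity: the gap between the top weight and its current optimal value obeys a linear equation with a negative coefficient. The proof also shows that the error decays exponentially. A substitution extends the result to linear networks with a one-dimensional input and hidden layers of any width, provided the last hidden layer is initially active. Finally, we show that the two multi-cycle versions of the theorem are false as stated, and prove them under an added parity or sign condition.

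## 1 Introduction

A synapse in a physical network can only use the signals that reach it. Recirculation, introduced by Hinton and McClelland [1], meets this constraint in an autoencoder whose output layer is also its input layer. The reconstruction travels through the network again, and each neuron treats the change in its own activity as an error signal. Baldi and Sadowski [2] generalized this rule and related it to random backpropagation [3, 4]. It was later used to train stacks of autoencoders [5].

The main convergence result in [2], Theorem 6.1, concerns linear chains with one neuron per layer. Theorems 6.2 and 6.3 are multi-cycle variants, and Theorem 6.4 treats a single hidden layer of any width. These results are not immediate, because the reconstruction error can increase during learning. The proof of Theorem 6.1, the only one we know of, reduces the system to two variables and follows their motion in four cases. For random backpropagation, which has different equations, chains have been handled by integrating the relations between consecutive weights until one scalar equation remains [4, 6].

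In this work, we keep the two variables of [2], namely the top weight $a_L$ and the product $Q$ of the hidden weights, and look at the gap $D=1/Q-a_L$. Differentiating $D$ once shows that the error is integrable in time. Convergence then follows one layer at a time. Proving convergence by bounding the length of a trajectory with a Lyapunov function is a standard technique, developed for example by Bhat and Bernstein [7]. Our contribution is the choice of $D$, which we have not seen used for this system. The only outside facts we need are that a polynomial differential system has unique local solutions, and that a solution bounded on its maximal forward interval exists for all $t\ge 0$.

In Section 2 we recall the learning equations. In Section 3.1 we prove the main theorem in full and compare the proof with the original one. Wider layers are treated in Section 3.2 and multiple cycles in Section 3.3, followed by a brief Conclusion.

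## 2 Circular Autoencoders and Recirculation

Consider a linear circular autoencoder $\mathcal A^*[1,N_1,\dots,N_{L-1},1]$ with $L\ge2$, where the matrix $A^h$ connects layer $h-1$ to layer $h$. The input $I$ is a real random variable with finite second moment $\beta=E(I^2)$. Let
$$x_0=1,\qquad x_h=A^hx_{h-1},\qquad P=x_L .$$
The network multiplies its input by $P$, so the mean square error is $\beta(1-P)^2$. For $\beta>0$, the optimal weights are those with $P=1$.

Layer $h$ has activity $x_hI$ on the first pass and $x_hPI$ on the second. Plain recirculation updates a hidden matrix by the difference of these two activities times the presynaptic activity $x_{h-1}I$. The top matrix follows gradient descent. Averaging over the data with a small learning rate gives the system studied in [2]:
$$
\begin{cases}
\dfrac{dA^h}{dt}=r\,x_hx_{h-1}^{\top} & \text{for } h=1,\dots,L-1\\[2mm]
\dfrac{dA^L}{dt}=r\,x_{L-1}^{\top}
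\end{cases}
\qquad\text{where } r=\beta(1-P). \tag{1}
$$
All our results are about differential equations of this kind, rather than the discrete updates.

## 3 Circular Autoencoder: Analysis of Convergence

### 3.1 The Linear $\mathcal A^*[1,1,\dots,1]$ Case

With one neuron per layer, the weights are scalars $a_1,\dots,a_L$. Let $Q=a_1\cdots a_{L-1}$, so that $P=Qa_L$. With $r=\beta(1-P)$ and empty products equal to 1, Equation 1 reads:
$$
\begin{cases}
\dfrac{da_h}{dt}=r\,a_1^2\cdots a_{h-1}^2\,a_h & \text{for } h=1,\dots,L-1\\[2mm]
\dfrac{da_L}{dt}=r\,Q .
\end{cases} \tag{2}
$$
The next statement is Theorem 6.1 of [2], with a rate added.

**Theorem 3.1** *If $\beta>0$ and $Q(0)\neq0$, the solution of Equation 2 exists for all $t\geq0$ and converges to an equilibrium with $P=1$. Moreover $|1-P(t)|\le Ce^{-\beta t}$, where $C$ depends on the initial weights. If $\beta>0$ and $Q(0)=0$, then $P(t)=0$ for all $t\ge 0$. If $\beta=0$, the weights are constant and optimal.*

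**Proof.** If $\beta=0$, all derivatives vanish and so does the error. Assume $\beta>0$, and let $[0,T)$ be the maximal interval of existence.

*Step 1: if $\int_0^T|r|<\infty$, then $T=\infty$ and the weights converge.* Each line of Equation 2 is linear in its own unknown, so for $h<L$:
$$
a_h(t)=a_h(0)\exp\int_0^t r\,a_1^2\cdots a_{h-1}^2,\qquad a_L(t)=a_L(0)+\int_0^t r\,Q. \tag{3}
$$
Each integrand is $r$ times a product of earlier weights. By induction on the layer, each integral converges absolutely, so each weight is bounded and has a limit as $t\to T$. Boundedness gives $T=\infty$.

Equation 3 also shows that $Q$ is either always zero or never zero. In the first case $P=0$ and $r=\beta$, and Step 1 excludes a finite $T$. From now on $Q\ne0$.

*Step 2: $r$ is integrable and $P\to1$.* The product rule gives
$$
\frac{dQ}{dt}=rfQ,\qquad\text{where } f=\sum_{h=1}^{L-1}a_1^2\cdots a_{h-1}^2\ \ge 1 .
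$$
Let $D=1/Q-a_L$. Then $1-P=QD$ and $r=\beta QD$, so that:
$$
\frac{dD}{dt}=-\frac{rf}{Q}-rQ=-\beta\,(f+Q^2)\,D. \tag{4}
$$
This equation is linear in $D$, so $D$ keeps its sign and $|D|$ satisfies it too. Since $f+Q^2\ge 1+Q^2\ge2|Q|$, we obtain:
$$
\frac{d|D|}{dt}\le-2|r|,\qquad\text{hence}\qquad\int_0^T|r|\le\frac{|D(0)|}{2}. \tag{5}
$$
By Step 1, the weights converge, and in particular $Q$ is bounded. Equation 4 also gives $|D(t)|\le|D(0)|e^{-\beta t}$. Thus $|1-P|=|Q||D|\le Ce^{-\beta t}$. The limit has $P=1$ and is therefore an equilibrium. ∎

The quantity $D$ has a direct meaning. For given hidden weights, the optimal top weight is $1/Q$, and Equation 4 says that $a_L$ and this moving target always approach each other. The error itself has no such property, since
$$
\frac{dP}{dt}=r\,(fP+Q^2) \tag{6}
$$
shows that it grows whenever $P<-Q^2/f$. *Dividing the error $1-P$ by $Q$ removes this non-monotonicity, and with it the need for sign cases.*

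Step 1 supplies something that the original argument omits. The four cases in [2] use only the equations for $Q$ and $a_L$ and the lower bound on $f$, and these do not imply convergence. For example, replace $f$ by $1+Q^2$ in those two equations and start from $Q=1$, $a_L=-1$. Then $\arctan Q-a_L$ is constant, so $a_L<\pi/4-1<0$ throughout. Hence $P<0$ and $dQ/dt\ge\beta Q^3$, so $Q$ blows up in finite time. A complete proof must therefore use more about $f$. Here we use the fact that the growth rate of each weight is $r$ times a function of the earlier weights.

### 3.2 The Linear $\mathcal A^*[1,N_1,\dots,N_{L-1},1]$ Case

Wider layers need no new dynamical argument, because learning acts along one fixed direction in each layer. A similar reduction to scalar chains is familiar from gradient descent with suitably aligned initial weights [8]. Here it holds for every initialization. The case $L=2$ of the next statement contains Theorem 6.4 of [2], where $x_1$ is the vector of input-to-hidden weights.

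**Theorem 3.2** *If $\beta>0$ and $x_{L-1}(0)\ne0$, the solution of Equation 1 exists for all $t\ge0$ and converges to an equilibrium with $P=1$. Moreover $|1-P(t)|\le Ce^{-\beta t}$, where $C$ depends on the initial weights. If $\beta>0$ and $x_{L-1}(0)=0$, then $P(t)=0$ for all $t\ge 0$, and for $L=2$ the weights are constant. If $\beta=0$, the weights are constant and optimal.*

**Proof.** Set $u_0=u_L=1$. Choose successively scalars $a_1(0),\dots,a_L(0)$ and unit vectors $u_1,\dots,u_{L-1}$ such that $A^h(0)u_{h-1}=a_h(0)u_h$ for $h=1,\dots,L$. Let $a_h(t)$ solve Equation 2 from these initial values, and define:
$$
A^h(t)=A^h(0)+\big(a_h(t)-a_h(0)\big)\,u_hu_{h-1}^{\top}. \tag{7}
$$
Then $A^h(t)u_{h-1}=a_h(t)u_h$, and so $x_h=a_1\cdots a_h\,u_h$. In particular, the network and the chain have the same $P$, and $\|x_{L-1}\|=|Q|$.

Multiplying line $h$ of Equation 2 by $u_hu_{h-1}^{\top}$ gives line $h$ of Equation 1. By uniqueness, Equation 7 is the solution, and Theorem 3.1 gives the conclusions. Finally, for $L=2$ both derivatives in Equation 1 vanish when $x_1=0$. ∎

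### 3.3 The Linear $\mathcal A^*[1,1,\dots,1]$ Case with Multiple Cycles

Theorems 6.2 and 6.3 of [2] assert convergence to $P=1$ for two multi-cycle rules, assuming only that $\beta>0$ and that the relevant initial weights are non-zero. Both assertions fail on open sets of initial conditions, so the versions below carry an extra hypothesis. The degenerate cases, with $\beta=0$ or a zero hidden weight, are as in Theorem 3.1.

The first rule compares the initial pass with the $n$-th recirculation, $n\geq1$. It gives Equation 2 with $r=\beta(1-P^n)$.

**Theorem 3.3** *For this rule, assume $\beta>0$ and $Q(0)\neq0$. If $n$ is odd, or if $P(0)\ge0$, the weights converge to an equilibrium with $P=1$. If $n$ is even and $P(0)\le-1$, then $P\le-1$ along the whole solution.*

**Proof.** Step 1 and Equation 6 do not depend on the form of $r$. Write $r=\beta g\,(1-P)$ with $g=1+P+\dots+P^{n-1}$. We first check that $g\ge1/2$ along the solution under either hypothesis.

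For $P\ge0$ we have $g\ge1$. If $P(0)\ge0$, then $P$ stays non-negative, because Equation 6 gives $dP/dt=\beta Q^2>0$ at $P=0$. If $n$ is odd and $P<0$, then $g=(1+|P|^n)/(1+|P|)\ge1/2$.

Step 2 now applies with $\beta g$ in place of $\beta$. It gives Equation 5 and $|D(t)|\le|D(0)|e^{-\beta t/2}$, hence convergence to $P=1$.

For even $n$, every point with $P=-1$ is an equilibrium. By uniqueness, no solution can leave or cross this set. ∎

We make no claim for even $n$ and $-1<P(0)<0$.

The second rule compares cycles $n$ and $m$, with $n<m$, and gives the system:
$$
\frac{da_h}{dt}=r\,a_1^2\cdots a_{h-1}^2\,a_h\quad\text{for } h=1,\dots,L,\qquad r=\beta P^{2n}(1-P^{m-n}). \tag{8}
$$

**Theorem 3.4** *For Equation 8, assume $\beta>0$. The weights converge to an equilibrium with $P=1$ if and only if $P(0)>0$.*

**Proof.** The exponential formula in Equation 3 now holds for all $L$ weights. Thus Step 1 remains valid and $P$ keeps its sign, which proves necessity.

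Suppose $P(0)>0$. Then $d(\log P)/dt=r(f+Q^2)$, where $f+Q^2\ge1$ and $r$ has the sign of $1-P$. Since the set $P=1$ consists of equilibria, $P$ moves monotonically toward 1 without crossing it. Hence $\int_0^T|r|\le|\log P(0)|$, and the weights converge by Step 1. Then $r$ has a limit, which is 0 because $r$ is integrable. The limit of $P$ lies between $P(0)$ and 1, so it is positive, and $r\to0$ forces it to equal 1. ∎

## 4 Conclusion

In a linear chain with $\beta>0$ and non-zero hidden weights, single-cycle recirculation can increase the reconstruction error, but it never increases the distance between the top weight and its optimal value. That distance bounds the integrated error, which in turn bounds each layer. This gives the main theorem of [2] with an exponential rate and, by a substitution, its analogue for hidden layers of any width. The argument relies on the error being a scalar, and we leave open how far it extends to inputs of higher dimension or to non-linear units.
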